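\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definitions}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}

\newcommand{\qed}{\hspace*{\fill} $\Box$}
\newcommand{\E}{\mathrm{E}}

\title{How to cut a cake locally:\\ time and victims under bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ito and Ueda showed how to give fair portions of a cake to a few of $n$ players in sublinear time, if some other players (the victims) may be left with less than $1/n$ of their value. Most players must still wait for a global completion step. We determine the price of removing this step. A {\em local} algorithm computes the portion of any requested player from a shared random seed and Robertson--Webb queries, with no memory of earlier requests. Its time counts both its queries and the intervals it outputs, and it may leave part of the cake unassigned.

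Suppose that all value densities are at most $n^{\lambda}$ for a known constant $\lambda>0$, and let $\epsilon>0$ be a constant. We give a local algorithm that runs in $2^{O(\sqrt{\log n})}$ time and whose portions never overlap. Its expected number of victims is at most $\epsilon n$ if $\lambda\le 1$, and at most $(1/4+\epsilon)n$ if $\lambda>1$. We prove two matching lower bounds. Satisfying any constant fraction of the players, even approximately, takes $2^{\Omega(\sqrt{\log n})}$ time. For $\lambda>1$, no $n^{o(1)}$-time local algorithm improves the constant $1/4$. For algorithms whose portions never overlap, we also show that the time is $2^{\Theta(\sqrt{\log n\log(2+\lambda)})}$ for $1\le\lambda\le n$, and that without a bound on the densities only $o(n)$ players can be satisfied in $o(n)$ time.
\end{abstract}

\section{Introduction}

\subsection{What is a local algorithm for the cake-cutting problem?}

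In the cake-cutting problem, $n$ players with different tastes share a divisible resource, and each wants a portion worth at least $1/n$ of the whole in his/her own measure. Ito and Ueda~\cite{IU} asked what can be achieved in sublinear time. They relaxed the problem by tolerating $\epsilon n$ unsatisfied players, called victims, and they split an algorithm into two parts. The first part serves $o(n)$ players in $o(n)$ time. The second part queries everybody and divides the rest of the cake. They noted that the second part cannot be sublinear, because its output is too long.

The length of the whole output, however, need not delay any single player. The standard way to treat a long output in sublinear time is a local computation algorithm~\cite{RTVX,ARVX}, which produces any requested part of one fixed solution. For cake cutting this gives the following framework.

\medskip
\noindent
\textbf{The local cake-cutting framework:}
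\begin{itemize}
\item[(1)] A random seed is drawn once, independently of the players' measures.
\item[(2)] Whenever a player $p$ asks, a procedure {\sc Portion}$(p)$ reads the seed, queries a few players, and outputs the portion of $p$. Different calls share nothing but the seed. \qed
\end{itemize}

Players can then be served in any order, or simultaneously by different referees, and there is no completion part. The difficulty is to keep the portions disjoint. We can ask a player which intervals he/she likes, but we cannot ask an interval which players like it. Thus the referee of $p$ has no obvious way to find the few competitors of $p$ among the $n$ players.

We show that this can be done in $2^{O(\sqrt{\log n})}$ time when the densities are polynomially bounded, and that this time is optimal up to the constant in the exponent. We also find the smallest fraction of victims attainable in this time.

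\subsection{Definition of the problem}

The set of players is $P=\{1,\ldots,n\}$, where $n\ge2$, and the cake is $C=[0,1)$. Intervals are half-open, $|A|$ is the length of $A\subseteq C$, and $\log$ has base $2$. Player $p$ has a nonatomic probability measure $\mu_p$ on $C$. For $c\ge1$, a portion $A_p$ is {\em $c$-fair} if $\mu_p(A_p)\ge 1/(cn)$, and it is {\em fair} if this holds with $c=1$.

As in~\cite{IU}, the measures are accessed through Robertson--Webb queries~\cite{RW}, whose endpoints may be arbitrary.
\begin{itemize}
\item An {\em evaluation query} returns $\mu_p([x,y))$ for given $p$, $x$ and $y$.
\item A {\em cut query} is given $p$, $x$, $y$ and $\alpha$. It returns the least $z\in[x,y]$ with $\mu_p([x,z))=\alpha$, or reports that there is none.
\end{itemize}
An instance is {\em $D$-bounded} if $\mu_p(I)\le D|I|$ for every player $p$ and interval $I$. Algorithms know $n$ and $D$. We write
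\[
D=n^{\lambda},\qquad \Lambda=\sqrt{\log n\cdot\log(2+\lambda)} .
\]

\begin{df}
A {\em local algorithm} is a distribution of seeds together with a procedure {\sc Portion}$(p)$ that is deterministic given the seed and outputs a portion $A_p$ as a list of intervals. It has {\em time} $T$ if every call takes at most $T$ steps, where each query and each output interval costs at least one step. It is {\em strict} if $A_1,\ldots,A_n$ are pairwise disjoint for every seed and every $D$-bounded instance.

A player $p$ is {\em $c$-satisfied} if $A_p$ is $c$-fair and $A_1,\ldots,A_n$ are pairwise disjoint. Otherwise $p$ is a {\em $c$-victim}. We omit $c$ when $c=1$.
\end{df}

Thus an algorithm that is not strict may produce overlaps, but such an outcome counts as a complete failure. The portions need not be connected, and they need not cover $C$.

Our upper bound counts all computation, with unit-cost arithmetic on the answers. Our lower bounds use only that a call makes at most $T$ queries and outputs at most $T$ intervals. Charging for the output is essential. Otherwise one could deal out extremely thin slices at random to $(1-\epsilon)n$ players and make no queries at all.

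\subsection{Previous work}

The divide-and-conquer algorithm of Even and Paz~\cite{EvP}, which we call {\sc DC}, gives everybody a fair portion with $O(n\log n)$ queries. Edmonds and Pruhs proved that this is optimal for deterministic algorithms~\cite{EP1}, and they gave a randomized $O(1)$-fair algorithm with $O(n)$ queries~\cite{EP2}. A recent preprint of Shah~\cite{Shah} obtains exact fairness with $O(n)$ expected queries. All of these algorithms are global.

The closest work is that of Ito and Ueda~\cite{IU}. With $\epsilon n$ victims, they serve $r\le\epsilon n/127$ players of the algorithm's choice in $O(r/\epsilon)$ time, or $r\le \epsilon e^{\sqrt{\ln n}/7}$ designated players in $\tilde O(r^2/\epsilon)$ time. They need no bound on the densities, but their completion part sees all players and all earlier assignments. Our lower bounds show that some such global step is necessary for $\epsilon n$ victims on arbitrary measures.

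Local computation algorithms were introduced in~\cite{RTVX,ARVX}. Hassidim, Mansour and Vardi~\cite{HMV} designed them for stable matching, scheduling and house allocation, and Canonne, Li and Umboh~\cite{CLU} studied the knapsack problem. We know of no earlier result on cake cutting in this model.

Several of our ingredients have precedents. Consulting a random sample of players comes from~\cite{IU}, and choosing random candidate pieces comes from~\cite{EP2}. A partition of the cake according to the average measure is used in~\cite{Shah}. Our way of writing a player's name into the position of a piece resembles coding for memories with defective cells~\cite{KT} and steganography by rejection sampling~\cite{HLA}. Reducing a lower bound to a search problem for a single player follows the pattern of~\cite{EP1}, although our search problem is different.

\subsection{Our results}

We begin with a preliminary result, which explains why the densities are bounded.

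\begin{pr}\label{pr:unb}
Let $c\ge1$, $1\le T\le n$ and $D=(5cn^2)^{cn}$. For every strict local algorithm with time $T$, there is a $D$-bounded instance on which the expected number of $c$-satisfied players is at most $5\sqrt{nT}$.
\end{pr}

Our main algorithmic result is the following. For constant $\epsilon$, the time in (i) is $2^{O(\sqrt{\log n})}$ when $D=n^{O(1)}$, and it is $n^{o(1)}$ whenever $\log D=n^{o(1)}$.

\begin{thm}\label{th:alg}
Let $0\le\lambda\le n$, $D=n^\lambda$, $0<\epsilon\le1$ and $c\ge1$. For $D$-bounded instances there are strict local algorithms with the following guarantees.
\begin{itemize}
\item[(i)] The time is $(2^{\Lambda}/\epsilon)^{O(1)}$, and the expected number of $c$-victims is at most $\left(\frac1{4c}+\epsilon\right)n$.
\item[(ii)] The time is $(2^{\Lambda}(1+D/n)/\epsilon)^{O(1)}$, and the expected number of victims is at most $\epsilon n$.
\end{itemize}
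The length of the seed obeys the same bound as the time.
\end{thm}

The exponent $\Lambda$ cannot be improved by more than a constant factor. In particular, polylogarithmic time is impossible for $D=n^{\Omega(1)}$.

\begin{thm}\label{th:time}
For every $\gamma>0$ there is $\eta>0$ such that the following holds for all sufficiently large $n$ and all $\gamma\le\lambda\le n$.
\begin{itemize}
\item[(i)] For every $c\le 2^{\eta\Lambda}$ and every strict local algorithm with time at most $2^{\eta\Lambda}$, there is an $n^\lambda$-bounded instance on which the expected number of $c$-satisfied players is at most $2^{-\eta\Lambda}n$.
\item[(ii)] The same holds for all local algorithms, strict or not, if $\Lambda$ is replaced by $\sqrt{\log n}$.
\end{itemize}
\end{thm}

The constant $1/(4c)$ is also optimal.

\begin{thm}\label{th:vict}
Let $c\ge1$ be a constant. For every local algorithm with time $T=o(\min\{n,D/n\})$, there is a $D$-bounded instance on which the expected number of $c$-victims is at least $\left(\frac1{4c}-o(1)\right)n$.
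\end{thm}

For a constant $\lambda>0$ and exact fairness, the picture is therefore as follows. In $n^{o(1)}$ time one can satisfy almost all players if $\lambda\le1$, and asymptotically three quarters of them, but no more, if $\lambda>1$. In both cases the time needed is $2^{\Theta(\sqrt{\log n})}$. If $\lambda>2$, the fraction $3/4$ cannot be improved even in $o(n)$ time.

\subsection{Organization}

Section~\ref{sc:unb} proves Proposition~\ref{pr:unb}. Section~\ref{sc:alg} describes and analyzes the algorithm for Theorem~\ref{th:alg}. Sections~\ref{sc:time} and~\ref{sc:vict} prove Theorems~\ref{th:time} and~\ref{th:vict}, and Section~\ref{sc:sum} lists open questions. Each section has its own parameters and its own subdivision of the cake into cells.

\section{Proof of Proposition~\ref{pr:unb}}\label{sc:unb}

We first describe a reduction that is also used in Section~\ref{sc:time}. Let the $n$ measures be drawn independently from a finitely supported distribution $\cal D$. By averaging, it suffices to bound the expected number of $c$-satisfied players for each fixed seed.

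Fix the seed, and choose a uniformly random set $S$ of $m$ players. For $p\in S$, let $A'_p=A_p$ if {\sc Portion}$(p)$ queries no other member of $S$, and let $A'_p=\emptyset$ otherwise. We call $S$, together with the measures of the players outside $S$, the {\em environment}. Given the environment, $A'_p$ is computed by a deterministic procedure from at most $T$ queries to $\mu_p$ alone. In particular, the sets $A'_p$ are then independent. The {\em territory} $U_p$ is the union of the sets $A'_p$ over all $\mu_p$ in the support of $\cal D$.

\begin{lm}\label{lm:iso}
(i) Suppose that for every environment
\begin{equation}\label{eq:env}
\frac1m\sum_{p\in S}\Pr\left[\mu_p(A'_p)\ge\frac1{cn}\mbox{ and the sets $A'_q$, $q\in S$, are pairwise disjoint}\right]\le\beta .
\end{equation}
Then the expected fraction of $c$-satisfied players is at most $\beta+Tm/n$.

(ii) If the algorithm is strict, then in every environment the territories are pairwise disjoint.
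\end{lm}

\noindent
{\em Proof}:
(i) A uniformly random $p\in S$ is uniform in $P$. Given $p$ and the instance, $S-\{p\}$ is a uniformly random set of $m-1$ other players. It contains a player queried by {\sc Portion}$(p)$ with probability at most $T(m-1)/(n-1)\le Tm/n$. If it contains none and $p$ is $c$-satisfied, then the event in (\ref{eq:env}) occurs.

(ii) For $p\ne q$, any choice of $\mu_p$ and $\mu_q$ extends the environment to an instance. In this instance $A'_p\subseteq A_p$ and $A'_q\subseteq A_q$ are disjoint.
\qed

\medskip
\noindent
{\em Proof of Proposition~\ref{pr:unb}}:
Let $t=\lceil cn\rceil$ and $B=\lceil4cnT\rceil$. A cell of depth $d$ is an interval $[iB^{-d},(i+1)B^{-d})\subseteq C$ with $i$ an integer. To draw $\mu$ from $\cal D$, choose $d\in\{1,\ldots,t\}$ uniformly, choose a uniformly random cell $v$ of depth $d-1$, and let $\mu$ be uniform on $v$. The density is at most $B^{t-1}\le D$.

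Fix an environment and $p\in S$. Let $W_d$ be the union of those cells of depth $d$ that are maximal among the cells contained in $U_p$. Suppose $\mu_p(A'_p)\ge1/(cn)$. The set $A'_p\subseteq U_p$ has at most $2T$ endpoints, so the cells of depth $d$ contained in $U_p$ have total value at least $1/(cn)-2T/B\ge1/(2cn)$. Hence either $v\subseteq U_p$ or $\mu_p(W_d)\ge1/(2cn)$.

The first event has probability at most $|U_p|$. Since $\E[\mu_p(W_d)]=\frac1t\sum_{i=1}^t|W_i|\le|U_p|/t$, the second has probability at most $2|U_p|$. By Lemma~\ref{lm:iso}(ii), inequality (\ref{eq:env}) holds with $\beta=3/m$. For $m=\lceil\sqrt{n/T}\rceil$ we get $\beta+Tm/n\le5\sqrt{T/n}$.
\qed

\section{A local algorithm}\label{sc:alg}

\subsection{Algorithm for Theorem~\ref{th:alg}}

The idea is to let a player apply only for pieces whose position spells out his/her name. The competitors for a piece can then be read off from its position. If we simply hashed each piece to a name, a player would have to try about $n$ pieces to find his/her own name. We therefore write the name as $r$ digits in base $b$ and match one digit at a time, along a nested sequence of $r$ pieces. This takes $b^{O(1)}$ time.

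A reader does not know the sizes of these $r$ pieces, because they depend on the measure of the unknown writer. The reader therefore tries all possible sizes, of which there are $(2+\lambda)^{O(r)}$. Since $b^r\approx n$, the two costs balance at $b=2^{\Theta(\Lambda)}$.

\paragraph{Parameters.}
Let $b$ be the least power of two with $b\ge\max\{a_0/\epsilon,\,2^{4\Lambda}\}$, where $a_0$ is a sufficiently large absolute constant. For part (ii) we also require $b\ge D/n$ and set $c=1$. If $n\le b$, every call just runs {\sc DC}, so assume $n>b$. If $c>b$, we replace $c$ by $b$; this adds at most $n/(4b)$ to the bound on victims. Put
\[
r=\lceil\log_bn\rceil,\qquad \pi=b^{-r},\qquad \theta_k=b^{-24-k}\ \ (1\le k\le r),\qquad L=r+24+\lceil\lambda r\rceil .
\]
Then $1/b<n\pi\le1$ and $2\le r\le\log n/(2\Lambda)$. Since $e(L+r)/r\le e(15+\lambda)\le(2+\lambda)^6$, we have
\begin{equation}\label{eq:prof}
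L+r\le\binom{L+r}{r}\le(2+\lambda)^{6r}\le2^{3\Lambda}\le b .
\end{equation}

\paragraph{Pieces and regions.}
For $0\le\ell\le L$, a {\em cell} of depth $\ell$ is an interval $[ib^{-\ell},(i+1)b^{-\ell})\subseteq C$ with $i$ an integer. The cells form a $b$-ary tree. The seed contains a {\em sample} of $b^{50}$ independent uniformly random players. Let $\hat\nu$ be the average of their measures, and put
\[
\sigma(A)=\frac{|A|+\hat\nu(A)}3,\qquad \rho_p(A)=\sigma(A)+\frac{\mu_p(A)}3 .
\]
Each $\rho_p$ is a probability measure with density at most $D$. It therefore gives every cell of depth $L$ measure at most $\theta_r$.

\begin{df}
The {\em $k$-pieces} of $p$ are the maximal cells $z$ with $\rho_p(z)\le\theta_k$, and the $r$-pieces are the {\em leaves} of $p$. The {\em regions} are the maximal cells $g$ with $\sigma(g)\le\theta_r$.

A player $p$ is {\em active} if $p\le(1-6/b)n$. An active player $p$ is {\em narrow} if some region $g$ has $\mu_p(g)>b^{-9}$, and the leftmost such region is his/her {\em home}. The other active players are {\em wide}.
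\end{df}

The $k$-pieces of $p$ partition $C$, and this partition is refined as $k$ grows. Every leaf of every player lies inside a region. For a leaf $z$ of $p$, let $z_k$ denote the $k$-piece of $p$ that contains $z$.

\paragraph{Tickets.}
There are $R=b^5$ {\em wide rounds} and $R'=b^{12}$ {\em narrow rounds}. Identify the field with $b^r$ elements with $\{0,\ldots,b-1\}^r$, and regard $P$ as a subset of it. For each round $j$, the seed contains the following:
\begin{itemize}
\item a map $\varphi_j(p)=\alpha_jp+\beta_j$ with uniformly random field elements $\alpha_j\ne0$ and $\beta_j$, where $\varphi_j(p)$ is called the {\em name} of $p$;
\item functions $h_{j,1},\ldots,h_{j,r}$ from cells to $\{0,\ldots,b-1\}$.
\end{itemize}
The seed also contains a function $\xi$ from cells to $\{1,\ldots,H\}$, where
\[
M=Rn\pi,\qquad H=\lfloor(1-4/b)cM\rfloor .
\]
Note that $b^4<M\le b^5$ and $(1-5/b)cM\le H\le b^6$.

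All these objects are independent of each other and of the sample. Each of the functions $h_{j,k}$ and $\xi$ has uniform and pairwise independent values. A random affine function of the bits describing a cell, taken modulo $b$ or $H$, has this property. Hence the seed has length $b^{O(1)}$.

\begin{df}
A triple $(j,p,z)$, where $z$ is a leaf of $p$, is a {\em hit} if
\[
(h_{j,1}(z_1),\ldots,h_{j,r}(z_r))=\varphi_j(p).
\]
It {\em covers} the points of $z$. A hit is a {\em wide ticket} if $j$ and $p$ are wide. It is a {\em narrow ticket} if $j$ and $p$ are narrow and $z$ lies in the home of $p$.

A ticket $(j',q,y)$ is {\em above} a ticket $(j,p,z)$ if $y\supsetneq z$, or if $y=z$ and $(j',q)$ precedes $(j,p)$ lexicographically. The {\em rank} of a wide ticket is one plus the number of wide tickets above it. A wide ticket is {\em drawn} if its rank equals $\xi(g)$, where $g$ is the region containing its cell. Every narrow ticket is drawn.
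\end{df}

\noindent
\textbf{procedure} {\sc Portion}($p$)\\
\textbf{begin}\\
1 \hspace{1em} $A_p:=\emptyset$;\\
2 \hspace{1em} \textbf{for all} tickets $(j,p,z)$ of $p$ \textbf{do}\\
3 \hspace{2em} list all tickets whose cells contain $z$, and find out which of them are drawn;\\
4 \hspace{2em} \textbf{if} $(j,p,z)$ is drawn and no drawn ticket is above it \textbf{then} $A_p:=A_p\cup z$ \textbf{endif}\\
5 \hspace{1em} \textbf{enddo}\\
6 \hspace{1em} \textbf{output} $A_p$\\
\textbf{end.}

\medskip
If the cells of two tickets intersect, then one ticket is above the other. Hence the cells accepted in line~4, over all players, are pairwise disjoint for every seed.

\subsection{Proof of Theorem~\ref{th:alg}}

The first lemma gives the moments of the hits, and the second shows how to execute lines 2 and~3.

\begin{lm}\label{lm:mom}
Fix the sample and a round $j$.
\begin{itemize}
\item[(i)] For a leaf $z$ of $p$, the triple $(j,p,z)$ is a hit with probability $\pi$.
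\item[(ii)] Two such triples that belong to different players are both hits with probability at most $2\pi^2$.
\item[(iii)] For a player $p$ and a fixed measurable $F\subseteq C$, the sum of $\mu_p(z\cap F)$ over the hits $(j,p,z)$ has mean $\pi\mu_p(F)$ and variance at most $b^{-22}\pi^2\mu_p(F)$.
\end{itemize}
\end{lm}

\noindent
{\em Proof}:
For $p\ne q$, the pair $(\varphi_j(p),\varphi_j(q))$ is uniform over the pairs of distinct field elements. Conditioning on the functions $h_{j,k}$ gives (i), (ii) and the mean in (iii).

Let $z$ and $z'$ be leaves of $p$. There is $k\in\{0,\ldots,r\}$ such that $z_i=z'_i$ exactly when $i\le k$. Conditioning on the name of $p$, we see that both leaves give hits with probability $b^{-k}b^{-2(r-k)}=b^k\pi^2$. For $k=0$ the two events are thus uncorrelated. For fixed $z$ and $k\ge1$, the leaves $z'$ in question lie in $z_k$, and $\mu_p(z_k)\le3\theta_k$. The variance is therefore at most
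\[
\mu_p(F)\sum_{k=1}^r3\theta_kb^k\pi^2=3rb^{-24}\pi^2\mu_p(F)\le b^{-22}\pi^2\mu_p(F).
\]
\qed

\begin{lm}\label{lm:nav}
In each round, at most $b$ hits cover any given point. The expected time of {\sc Portion}$(p)$ is $b^{O(1)}$.
\end{lm}

\noindent
{\em Proof}:
Evaluating $\sigma$ or $\rho_q$ on a cell takes $b^{O(1)}$ time, and so does an operation in the field. By (\ref{eq:prof}), the tree has depth at most $b$. So in $b^{O(1)}$ time we can find the region and the pieces of $q$ that contain a given point, and we can test whether a triple is a hit. At most $(L+1)b^9$ cells have $\mu_q$-value above $b^{-9}$. Searching through them from the root gives the type and the home of $q$ in $b^{O(1)}$ time.

Consider line~3. Let $(j,q,y)$ be a hit with $y\supseteq z$, and let $\ell_1\le\cdots\le\ell_r$ be the depths of $y_1,\ldots,y_r$. Together with $z$, these depths determine the cells $y_k$. The cells determine $\varphi_j(q)$, and hence $q$. There are at most $\binom{L+r}r\le b$ sequences of depths, and we try them all. Taking $z$ of depth $L$ proves the first claim. The resulting list contains every ticket above each of its members, so it also gives their ranks. Thus line~3 takes $b^{O(1)}$ time.

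Consider line~2 for one round. For $k=1,\ldots,r$, we compute the $k$-pieces of $p$ for which the first $k$ hash values agree with the name of $p$. Every $k$-piece is a child of a cell with $\rho_p>\theta_k$, and there are at most $L/\theta_k$ such cells. Hence there are at most $b^{26+k}$ $k$-pieces, and in expectation at most $b^{26}$ of them are kept. All $1$-pieces can be listed from the root in $b^{O(1)}$ time. A $k$-piece contains at most $Lb$ cells with $\rho_p>\theta_{k+1}$, so its $(k+1)$-pieces can also be listed in $b^{O(1)}$ time. In particular, the expected number of tickets of $p$ is $b^{O(1)}$.
\qed

\medskip
Call the sample {\em good} if every region is the home of at most $b^{-14}n$ players.

\begin{lm}\label{lm:good}
The sample is good with probability at least $1-1/b$. Given a good sample, the expected number of narrow tickets covering a fixed point is at most $b^{-2}$.
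\end{lm}

\noindent
{\em Proof}:
Let $\nu=\frac1n\sum_p\mu_p$, and divide $C$ into $K=b^{24}$ intervals of $\nu$-measure $1/K$. For each such interval $I$, the variable $\hat\nu(I)$ has mean $1/K$ and variance at most $1/(Kb^{50})$. By Chebyshev's inequality and the union bound, all of them satisfy $\hat\nu(I)>1/(2K)$, except with probability $4K^2/b^{50}\le1/b$.

Suppose this holds. A region $g$ has $\hat\nu(g)\le3\theta_r<1/(2K)$, so it contains none of the intervals. Hence $\nu(g)\le2/K\le b^{-23}$, and $g$ is the home of at most $n\nu(g)b^9\le b^{-14}n$ players. The second claim follows from $R'\pi\cdot b^{-14}n\le b^{-2}$.
\qed

\medskip
In the next two lemmas we fix a good sample. This fixes the number $w$ of wide players.

\begin{lm}\label{lm:wide}
A wide player gets a $c$-fair portion with probability at least $1-16/b$.
\end{lm}

\noindent
{\em Proof}:
Let $p$ be wide, and put $u=R\pi$. Let $X$ be the sum of $\mu_p(z)$ over all tickets $(j,p,z)$ of $p$. Let $X'$ be the same sum over the tickets of rank greater than $H$, and let $Y$ be the same sum over the drawn tickets. Let $Y'$ be the $\mu_p$-value of the points covered both by a drawn ticket of $p$ and by a narrow ticket.

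Wide tickets that intersect lie in the same region and have different ranks. So the drawn wide tickets have disjoint cells, and one of them is rejected in line~4 only if a narrow ticket covers all of it. Therefore $\mu_p(A_p)\ge Y-Y'$. We bound four events.

\begin{itemize}
\item[(a)] By Lemma~\ref{lm:mom}(iii), $X$ has mean $u$ and variance at most $b^{-22}u^2$. Hence $\Pr[X<u-u/b]\le1/b$.

\item[(b)] Fix a wide round $j$, a leaf $z$ of $p$ and a point $x\in z$. By Lemma~\ref{lm:mom}, the number of tickets of one wide round that cover $x$ has mean $w\pi$ and second moment at most $w\pi+2w^2\pi^2\le3n\pi$. Let $V$ count these tickets over the wide rounds other than $j$. Then $\E[V]\le(1-6/b)M$, and the variance of $V$ is at most $3M$.

If $(j,p,z)$ is a ticket of rank greater than $H$, then Lemma~\ref{lm:nav} gives $V>H-b\ge\E[V]+M/(2b)$. The event $V>H-b$ is independent of round $j$ and has probability at most $12b^2/M\le12/b^2$. Summing over $j$ and $z$ gives $\E[X']\le12u/b^2$. Hence $\Pr[X'>u/b]\le12/b$.

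\item[(c)] Let $X_g$ and $Y_g$ be the contributions of region $g$ to $X$ and $Y$. Condition on the wide rounds. Then $Y$ has mean $(X-X')/H$. The variable $Y_g$ depends only on $\xi(g)$, lies in $[0,X_g]$, and has mean at most $X_g/H$. By pairwise independence, the conditional variance of $Y$ is at most $\sum_gX_g^2/H$. Since $p$ is wide, Lemma~\ref{lm:mom}(iii) gives
\[
\sum_g\E[X_g^2]\le u^2\sum_g\left(\mu_p(g)^2+b^{-22}\mu_p(g)\right)\le2b^{-9}u^2 .
\]
Applying Chebyshev's inequality and averaging over the wide rounds, we get
\[
\Pr\left[Y<\frac{X-X'}H-\frac u{bH}\right]\le2b^{-7}H\le\frac2b .
\]

\item[(d)] The narrow rounds are independent of the wide rounds and of $\xi$. By Lemma~\ref{lm:good}, $\E[Y']\le b^{-2}\E[Y]\le b^{-2}u/H$. Hence $\Pr[Y'>u/(bH)]\le1/b$.
\end{itemize}

If none of the four events occurs, then $\mu_p(A_p)\ge(1-4/b)u/H\ge1/(cn)$.
\qed

\begin{lm}\label{lm:narrow}
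A narrow player gets a fair portion with probability at least $1-\frac w{cn}-O(1/b)$.
\end{lm}

\noindent
{\em Proof}:
Let $p$ have home $g$, and let $F$ be the part of $g$ covered by no drawn wide ticket. A fixed point is covered by a drawn wide ticket with probability at most $Rw\pi/H\le w/((1-5/b)cn)$. Markov's inequality, applied to $\mu_p(g-F)$, gives
\[
\Pr[\mu_p(F)<\mu_p(g)/b]\le\frac w{cn}+O(1/b).
\]
Fix the wide rounds and $\xi$ so that this event does not occur. Then $\mu_p(F)\ge b^{-10}$.

Let $X$ be the sum of $\mu_p(z\cap F)$ over the tickets $(j,p,z)$ of $p$. By Lemma~\ref{lm:mom}(iii), its mean is $u=R'\pi\mu_p(F)\ge b^2\pi>b/n$, and its variance is at most $b^{-22}u^2$. Let $X'$ be the part of this sum that comes from tickets with a narrow ticket above them.

Condition on $(j,p,z)$ being a ticket, and take a point of $z$. Consider a pair $(j',q)\ne(j,p)$ of a narrow round and a player with home $g$. By Lemma~\ref{lm:mom}, it gives a ticket covering this point with probability at most $2\pi$. There are at most $R'b^{-14}n$ such pairs, so $\E[X']\le2b^{-2}u$. It follows that $X\ge3u/4$ and $X'\le u/4$ with probability $1-O(1/b)$.

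A ticket whose cell meets $F$ has no drawn wide ticket above it. Hence every ticket that contributes a positive amount to $X-X'$ is accepted in line~4. Accepted cells are disjoint, so $\mu_p(A_p)\ge X-X'\ge u/2\ge1/n$.
\qed

\medskip
\noindent
{\em Proof of Theorem~\ref{th:alg}}:
Stop a call, and output the empty portion, when it has used $b$ times the bound of Lemma~\ref{lm:nav} on its expected time. Each call is stopped with probability at most $1/b$. The other portions do not change. The algorithm is therefore strict and has worst-case time $b^{O(1)}$.

There are at most $6n/b+1\le7n/b$ inactive players. By Lemmas~\ref{lm:good} and~\ref{lm:wide}, the stopped calls, the bad samples and the wide players together account for $O(n/b)$ expected $c$-victims. Given a good sample, Lemma~\ref{lm:narrow} bounds the expected number of narrow $c$-victims by
\[
(n-w)\frac w{cn}+O(n/b)\le\frac n{4c}+O(n/b).
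\]
Since $b\ge a_0/\epsilon$, this proves (i).

In (ii) we have $D\le bn$. A region has length at most $3\theta_r$, so its value to any player is at most $3bn\pi b^{-24}<b^{-9}$. Hence nobody is narrow, and the expected number of victims is $O(n/b)\le\epsilon n$.
\qed

\section{A lower bound on the time}\label{sc:time}

\subsection{Instances for Theorem~\ref{th:time}}

By Lemma~\ref{lm:iso}, a typical player has to find his/her share inside a fixed set whose length is not much more than $1/n$. We make this hard with a random Cantor-like measure. Along each path it branches $r$ times, each time at one of $t$ possible depths. A fast search can make substantial progress towards the fixed set only at a branching. The set must therefore anticipate at least half of the branching depths, and each correct guess costs a factor of $t$.

We may assume $\gamma\le1/10$. Put
\[
t=\left\lfloor\min\{2+\lambda,\ n^{(\gamma/54)^2}\}\right\rfloor,\qquad
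\Lambda'=\sqrt{\log n\cdot\log t},\qquad
T=\left\lfloor2^{\gamma\Lambda'/1100}\right\rfloor,
\]
\[
G=2^{\lceil2\Lambda'\rceil},\qquad B=G^6,\qquad
r=\left\lfloor\frac{\gamma\log n}{3\log B}\right\rfloor,\qquad
K=\left\lceil\frac{nT^3}{B^r}\right\rceil .
\]
For large $n$ we have $t\ge2$ and $\Lambda'=\Theta(\Lambda)$, with constants depending only on $\gamma$. Moreover,
\begin{equation}\label{eq:par}
B^r\le n^{\gamma/3},\qquad B^{tr}\le n^{\lambda},\qquad G\ge8T^6rt,\qquad t^{r/2}\ge T^5 .
\end{equation}
The first inequality holds by the choice of $r$. The second follows from $\gamma(2+\lambda)/3\le\lambda$. The third follows from $t\le2^{\Lambda'}$ and $r\le\log n\le\Lambda'^2$. For the fourth, note that $\log B\le18\Lambda'$ and $\gamma\log n/(54\Lambda')\ge1$. Hence $r\ge1$ and $r\ge\gamma\log n/(108\Lambda')$, which gives $r\log t\ge\gamma\Lambda'/108$.

Divide $C$ into $K$ equal {\em cells} of depth $0$, and divide each cell of depth less than $tr$ into $B$ equal children. The cells of depth $tr$ are called {\em atoms}. A measure is drawn from $\cal D$ as follows, with all choices independent.

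\medskip
\noindent
\textbf{procedure} {\sc Measure}\\
\textbf{begin}\\
1 \hspace{1em} Let the cells of depth $0$ be the {\em nodes} of stage $0$;\\
2 \hspace{1em} \textbf{for} $k=1$ \textbf{to} $r$, and for each node $v$ of stage $k-1$, \textbf{do}\\
3 \hspace{2em} choose $d\in\{(k-1)t+1,\ldots,kt\}$ uniformly;\\
4 \hspace{2em} choose a uniformly random cell of depth $d-1$ inside $v$, called the {\em core} of $v$;\\
5 \hspace{2em} let the $B$ children of the core be nodes of stage $k$\\
6 \hspace{1em} \textbf{enddo}\\
7 \hspace{1em} \textbf{output} the measure $\mu$ that spreads mass $1/(KB^r)$ uniformly over each node of stage $r$\\
\textbf{end.}

\medskip
The nodes of stage $r$ are called {\em final}, and their union is the support of $\mu$. Each has value at most $1/(nT^3)$. The density of $\mu$ is at most $B^{tr}\le n^\lambda$.

\subsection{Proof of Theorem~\ref{th:time}}

\begin{lm}\label{lm:search}
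Let $W$ be a fixed union of atoms with $|W|\le2T^3/n$. Suppose that a deterministic procedure makes at most $T$ queries to a measure $\mu$ drawn from $\cal D$, and outputs a union $A$ of at most $T$ intervals. Then the probability that $\mu(A)\ge1/(nT)$ and every atom contained in $A$ lies in $W$ is at most $5/T$.
\end{lm}

\noindent
{\em Proof}:
For a cell $y$, let $f(y)=|W\cap y|/|y|$. A cell $y$ with parent $y'$ is a {\em jump} if $f(y)>Gf(y')$. For an atom $z$, let $J(z)$ be the set of depths of the jumps that contain $z$. This set does not depend on $\mu$. If $z$ lies in the support, let $\Delta(z)$ be the set of depths of the nodes of stages $1,\ldots,r$ that contain $z$. An atom $z$ in the support is {\em lucky} if
\[
z\subseteq W,\qquad J(z)\subseteq\Delta(z),\qquad |J(z)|\ge r/2 .
\]
We show that the lucky atoms have little value, and that the procedure finds almost nothing else.

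\smallskip
{\em The value of the lucky atoms.}
Fix an atom $z$ and depths $d_1,\ldots,d_r$ with $(k-1)t<d_k\le kt$, and put $d_0=0$. The probability that $z$ lies in the support with $\Delta(z)=\{d_1,\ldots,d_r\}$ is
\[
\prod_{k=1}^r t^{-1}B^{-(d_k-1-d_{k-1})}=t^{-r}B^{r-d_r}.
\]
In that case $\mu(z)=B^{d_r-r}|z|$. So each sequence of depths contributes $t^{-r}|z|$ to $\E[\mu(z)]$. At most $t^{r-|J(z)|}$ sequences contain $J(z)$. The expected total value of the lucky atoms is therefore at most $t^{-r/2}|W|\le2/(nT^2)$. By Markov's inequality, this value is less than $1/(2nT)$ except with probability $4/T$.

\smallskip
{\em Revealing the measure.}
At first only the nodes of stage $0$ are known. To {\em open} a known non-final node is to reveal its core, and hence its $B$ successor nodes. All nodes of one stage have the same value. Thus $\mu([0,x))$ is determined by opening, from the top down, the at most $r$ non-final nodes that contain $x$. For $0<\alpha\le1$, the least $x$ with $\mu([0,x))=\alpha$ is determined by opening the $r$ nodes above the $\lceil\alpha KB^r\rceil$-th final node from the left. So every query can be answered with at most $2r$ openings. When the procedure ends, we also open all non-final nodes that contain an endpoint of $A$. In total, at most $4Tr$ nodes are opened.

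When a node $v$ is opened for the first time, its core is independent of everything revealed before. Given its depth, the core is reached by a chain of cells $v=y_0\supset y_1\supset\cdots\supset y_s$, where $s\le2t-2$ and each $y_i$ is a uniformly random child of $y_{i-1}$. Hence $f(y_0),\ldots,f(y_s)$ is a nonnegative martingale. Call the opening {\em bad} if one of $y_1,\ldots,y_s$ is a jump or if $f(y_s)>Gf(v)$. By Markov's inequality, this has probability at most $2t/G$. By (\ref{eq:par}), the probability that some opening is bad is at most $8Trt/G\le1/T$.

\smallskip
{\em What the procedure finds.}
Suppose that no opening is bad and that every atom contained in $A$ lies in $W$. Discard the at most $2T$ final nodes that contain an endpoint of $A$. Let $z$ be an atom of the remaining support that meets $A$. Let $v$ be the node of least stage that contains $z$ and contains no endpoint of $A$. Then $v\subseteq A$, so $f=1$ on $v$ and on all its subcells. In particular, there is no jump strictly inside $v$.

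All nodes above $v$ have been opened, and none of these openings was bad. So every jump containing $z$ is a node, which means $J(z)\subseteq\Delta(z)$.

Now follow $f$ from depth $0$ down to $v$. It starts at a value of at most $K|W|\le4T^6B^{-r}\le GB^{-r}$. Passing from a node to its core multiplies it by at most $G$. Passing from the core to the next node multiplies it by at most $B$, and by at most $G$ unless that node is a jump. Therefore
\[
1=f(v)\le GB^{-r}\cdot G^{2r}B^{|J(z)|}\le G^{3r}B^{|J(z)|-r}=B^{|J(z)|-r/2}.
\]
Hence $|J(z)|\ge r/2$, and $z$ is lucky.

Consequently $\mu(A)$ is at most $2T/(nT^3)\le1/(2nT)$ plus the value of the lucky atoms. This sum is less than $1/(nT)$ outside the two exceptional events, whose total probability is at most $5/T$.
\qed

\medskip
\noindent
{\em Proof of Theorem~\ref{th:time}}:
Consider an algorithm with time at most $T$, and let $c\le T$. We use Lemma~\ref{lm:iso} with $m=\lceil n/T^2\rceil$, so that $Tm/n\le2/T$. We will prove (\ref{eq:env}) with $\beta=8/T$. The expected fraction of $c$-satisfied players is then at most $10/T$. Since $\log T=\Theta(\Lambda')$, both parts follow for a sufficiently small $\eta$. Fix an environment.

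\smallskip
(i) Let $W_p$ be the union of the atoms contained in the territory $U_p$. These sets are disjoint, so at most $n/(2T^3)\le m/T$ players have $|W_p|>2T^3/n$. For every other $p\in S$, Lemma~\ref{lm:search} gives $\Pr[\mu_p(A'_p)\ge1/(nT)]\le5/T$. This proves (\ref{eq:env}).

\smallskip
(ii) Decreasing $\lambda$ only shrinks the class of instances, so we may take $\lambda=\gamma$. Then $t=2$ and $\Lambda'=\sqrt{\log n}$. For large $n$, the number of atoms is $KB^{2r}\le2nT^3B^r\le n^{1.04}$, and $m/T^2\ge n^{0.99}$.

Put $\delta=n^{-0.1}$. Let $W_p$ now be the union of the atoms $z$ with $\Pr[z\subseteq A'_p]\ge\delta$, and define
\begin{align*}
S_1&=\{p\in S: |W_p|>2T^3/n\},\\
S_2&=\{p\in S:\Pr[A'_p\mbox{ contains an atom outside }W_p]>1/T\}.
\end{align*}
For $p\notin S_1\cup S_2$, Lemma~\ref{lm:search} gives $\Pr[\mu_p(A'_p)\ge1/(nT)]\le6/T$. So (\ref{eq:env}) holds if both $S_1$ and $S_2$ have fewer than $m/T$ members. In the two remaining cases we show that the sets $A'_p$ are pairwise disjoint with probability at most $1/T$, which also gives (\ref{eq:env}).

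Suppose $|S_1|\ge m/T$. Among any more than $m/(2T)$ members of $S_1$, two have sets $W_p$ that share an atom. Hence $S_1$ contains at least $m/(4T)$ disjoint pairs of this kind. The two sets $A'_p$ of such a pair overlap with probability at least $\delta^2$, independently of the other pairs. The probability of no overlap is at most $\exp(-\delta^2m/(4T))\le1/T$.

Suppose $|S_2|\ge m/T$. Let each $p\in S$ throw a ball into the leftmost atom of $A'_p$ outside $W_p$, or into a dummy bin if there is no such atom. The balls are independent, and each enters any given atom with probability less than $\delta$. If the sets $A'_p$ are disjoint, no atom receives two balls.

We use the negative association of bin loads~\cite{DR}: if balls are thrown independently, each with its own distribution, then the probability that all bins of a given set receive at most one ball is at most the product of the corresponding probabilities for the single bins.

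Let $y_z$ be the expected number of balls in atom $z$. Then $\sum_zy_z\ge m/T^2\ge n^{0.99}$. So the atoms with $y_z\ge n^{-0.05}/2$ contribute at least $n^{0.99}/2$ to this sum. Such an atom receives at most one ball with probability at most $(1+y_ze^{\delta})e^{-y_z}$. Since $\ln(1+x)\le x-x\min\{1,x\}/4$ for $x\ge0$, the natural logarithm of this bound is at most
\[
y_z\left(e^\delta-1-\min\{1,y_z\}/4\right)\le-n^{-0.06}y_z .
\]
The probability of no overlap is therefore at most $\exp(-n^{0.93}/2)\le1/T$.
\qed

\section{Proof of Theorem~\ref{th:vict}}\label{sc:vict}

We use a counting version of a familiar argument (see, e.g., \cite[Proposition~6]{Shah}): the whole value of an unqueried player may lie inside another player's portion.

\medskip
\noindent
{\em Proof of Theorem~\ref{th:vict}}:
Divide $C$ into $\lfloor D\rfloor$ equal cells. The first $\lceil n/2\rceil$ players have the uniform measure on $C$. Each other player is a {\em needle}, whose measure is uniform on an independent, uniformly random cell. Call this random instance $\cal I$, and fix the seed.

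Let $Q$ be the set of uniform players who are $c$-satisfied in $\cal I$. For $p\in Q$, let $Z_p$ be the union of the cells contained in $A_p$. The sets $Z_p$ are disjoint, and each has length at least $1/(cn)-2T/\lfloor D\rfloor$.

For a needle $q$, obtain ${\cal I}_q$ from $\cal I$ by choosing the cell of $q$ again. If {\sc Portion}$(p)$ does not query $q$ in $\cal I$, then $A_p$ is the same in ${\cal I}_q$. If, moreover, the new cell lies in $Z_p$, then in ${\cal I}_q$ the portion of $q$ either overlaps $A_p$ or is worthless to $q$. In both cases $q$ is a $c$-victim.

Each call queries at most $T$ needles. Hence
\[
\sum_{q\ \mathrm{needle}}\Pr[\mbox{$q$ is a $c$-victim in ${\cal I}_q$}\mid{\cal I}]\ge a|Q|,
\qquad\mbox{where }
a=\left(\lfloor n/2\rfloor-T\right)\left(\frac1{cn}-\frac{2T}{\lfloor D\rfloor}\right).
\]
By the assumption on $T$, we have $a=(1-o(1))/(2c)\le1$. Each ${\cal I}_q$ has the same distribution as $\cal I$. So the expected number of $c$-victims in $\cal I$ is at least
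\[
\E\left[\lceil n/2\rceil-|Q|+a|Q|\right]\ge a\lceil n/2\rceil=\left(\frac1{4c}-o(1)\right)n .
\]
This holds for every seed, so some fixed instance attains the bound in expectation over the seed.
\qed

\section{Summary}\label{sc:sum}

When the densities are at most $n^\lambda$ for a constant $\lambda>0$, sublinear-time cake cutting needs no completion part. Every portion can be computed on its own in $2^{O(\sqrt{\log n})}$ time, and this is optimal up to the constant in the exponent. The fraction of victims that is unavoidable in $n^{o(1)}$ time tends to $0$ for $\lambda\le1$ and to $1/4$ for $\lambda>1$.

Three questions remain open. First, we have not tried to optimize the constants in the exponents, and they are far apart. Second, our portions may consist of many intervals, and we do not know the best fraction of victims for connected portions. Third, when $\lambda$ grows with $n$, our matching bound on the time assumes that the algorithm is strict. We do not know whether a small probability of overlap helps in that range.

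\end{document}
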